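# OPTIMAL CONTROL OF DISCRETE OBSTACLE PROBLEMS: WHEN DO LAGRANGE MULTIPLIERS EXIST?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a finite dimensional obstacle problem with a coercive matrix, a quadratic cost and no control constraints. Lagrange multipliers exist for all data leading to a given optimal state if and only if a linear independence condition holds at that state: the classical sufficient condition is also necessary. For $M$-matrices with a symmetric pattern and nodal controls, we determine the control sets for which a reduced Lagrange system holds for all loads and targets. The only obstruction is a "fork", the configuration of the three-point counter-example of Bergounioux and Mignot. Finally, for the five-point Laplacian with suitable control nodes, and for the seven-point Laplacian controlled on half of a cube, some loads force every exact linear multiplier rule to have superpolynomial size, and deciding local optimality is coNP-complete.

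**AMS Subject Classification.** 49J40, 49K21, 90C33, 90C60.

*Keywords and phrases:* Obstacle problem, optimal control, Lagrange multiplier, constraint qualification, extended formulation.

## 1. INTRODUCTION

A finite dimensional obstacle problem can be written as a linear equation with sign and complementarity constraints. Its optimal control therefore has a Lagrange system. Bergounioux and Mignot [3] gave an example, with three nodes and one control, in which this system has no solution at the optimum. They also showed that, for $M$-matrices, removing some multipliers repairs the system, provided the load is nonnegative at the uncontrolled nodes.

We ask how exceptional their example is. At which states can multipliers fail to exist? Which positions of the controls allow this? Can the failure always be repaired with a reasonable number of additional multipliers?

The following approaches bear on these questions.

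- *Differentiation of the state* (Mignot [12], Mignot and Puel [13]). This gives an optimality system, now called strong stationarity, when the controls have dense range. In finite dimension it is equivalent to the Lagrange system [3, Th. 2.4].

- *Linear independence.* For programs with complementarity constraints, the condition known as MPCC-LICQ guarantees multipliers (Luo, Pang and Ralph [11], Scheel and Scholtes [17]). It holds for generic data (Scholtes and Stöhr [18]). For smooth programs, G. Wachsmuth [20] showed that linear independence characterizes existence *and uniqueness* of multipliers for all costs. In a bilevel parabolic problem, Clason, Domínguez Corella and Jauhiainen [5] use an injectivity condition and show by an example that it cannot be omitted. We prove that, for the obstacle problem, every failure of linear independence yields a problem without multipliers.

- *Weaker qualification conditions* (Pang and Fukushima [16], Flegel and Kanzow [7], Benko and Gfrerer [2]). The weakest condition giving multipliers for all costs is Guignard's (Gould and Tolle [9]). For general complementarity constraints it is strictly weaker than linear independence. Our first result shows that the two coincide for the problems considered here. We know of no earlier converse of this kind.

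- *Complexity.* Checking local optimality is hard in quadratic programming (Murty and Kabadi [15]) and in bilevel programming (Vicente, Savard and Júdice [19]). Those reductions encode the difficulty in the matrices of the problem, whereas our matrix is the standard discrete Laplacian. We also obtain an unconditional lower bound on the number of multipliers, by the method of extended formulations (Yannakakis [21], Fiorini *et al.* [6], Kaibel and Weltge [10]).

Section 2 answers the first question for an arbitrary coercive matrix and an arbitrary control operator. Section 3 answers the other two for $M$-matrices. The proofs are in Section 4.

## 2. GENERAL CASE

### 2.1. Problem statement

Fix an $n\times n$ matrix $A$, not necessarily symmetric, with $(Ay,y)>0$ for $y\neq0$. Fix also an $n\times m$ matrix $B$ and a number $N>0$. The *data* are a load $f\in\mathbb R^n$, an observation matrix $C$ and a target $z_d$. The *state* of a control $v\in\mathbb R^m$ is the unique solution $(y(v),\xi(v))$ of

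$$Ay=f+Bv+\xi,\qquad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0. \tag{2.1}$$

We minimize over $\mathbb R^m$ the cost

$$J(v)=\tfrac12|Cy(v)-z_d|^2+\tfrac N2|v|^2 .$$

Let $u$ be a control with state $(\bar y,\bar\xi)$, and put $h=C^*(C\bar y-z_d)$. The nodes $1,\dots,n$ split into the inactive, strictly active and biactive sets

$$I=\{\bar y>0\},\qquad S=\{\bar\xi>0\},\qquad Z=\{\bar y=\bar\xi=0\}.$$

The **Lagrange system** of [3] asks for $p_1,p_3,p_4\in\mathbb R^n$ and $p_2\in\mathbb R$ such that

$$\begin{gathered}A^*p_1+p_2\bar\xi+p_3=h,\qquad B^*p_1=-Nu,\qquad p_1=p_2\bar y+p_4,\\ p_3\ge0,\quad p_4\ge0,\qquad (p_3,\bar y)=(p_4,\bar\xi)=0.\end{gathered} \tag{2.2}$$

To cover modified systems as well, we consider for each $Y\subset Z$ the system

$$\begin{cases}A^*p+\mu=h,\qquad B^*p=-Nu,\\ p=0\text{ on }S,\qquad \mu=0\text{ outside }S\cup Y,\\ p\ge0\text{ and }\mu\ge0\text{ on }Y.\end{cases}\tag{$\mathcal L_Y$}$$

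System (2.2) is solvable if and only if $(\mathcal L_Z)$ is. One takes $p=p_1$ and $\mu=p_2\bar\xi+p_3$, and for the converse one chooses $p_2$ sufficiently negative [3, Th. 2.4]. A smaller $Y$ removes the multipliers of the constraints at the nodes of $Z\setminus Y$.

We use the following subspace and cones:

$$\begin{aligned}E_Y&=\{(w,v,\sigma):\ Aw=Bv+\sigma,\ \ w=0\text{ on }S,\ \ \sigma=0\text{ outside }S\cup Y\},\\ \mathcal K_Y&=\{(w,v,\sigma)\in E_Y:\ w_i\ge0,\ \sigma_i\ge0\ \text{ for } i\in Y\},\\ \mathcal T_Y&=\{(w,v,\sigma)\in\mathcal K_Y:\ w_i\sigma_i=0\ \text{ for } i\in Y\}.\end{aligned}$$

We call $Y$ **admissible** if $\mathcal T_Y=\mathcal T_Z$, which means that the removed constraints do not affect nearby states. The set $Z$ itself is admissible. Finally, put

$$\Lambda(w,v,\sigma)=(h,w)+N(u,v).$$

**Proposition 2.1.** *The control $u$ is a local minimizer if and only if $\Lambda\ge0$ on $\mathcal T_Z$. System $(\mathcal L_Y)$ is solvable if and only if $\Lambda\ge0$ on $\mathcal K_Y$.*

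For admissible $Y$, solvability of $(\mathcal L_Y)$ is thus sufficient for local optimality. The question is whether it is necessary.

### 2.2. Main results

Consider the **rank condition**

$$B^*p=0,\quad p=0\text{ on }S,\quad A^*p=0\text{ outside }S\cup Y\quad\Longrightarrow\quad p=0. \tag{$\mathcal R_Y$}$$

For $Y=Z$ this is MPCC-LICQ.

**Theorem 2.2.** *Let $\bar y,\bar\xi\ge0$ satisfy $(\bar y,\bar\xi)=0$, and let $Y\subset Z$ be admissible.*

i) *If $(\mathcal R_Y)$ holds, then for all data, $(\mathcal L_Y)$ has exactly one solution at every local minimizer whose state is $(\bar y,\bar\xi)$.*

ii) *If $(\mathcal R_Y)$ fails, there are $f$ and $z_d$ such that, with $C=\mathrm{Id}$, the cost has a unique global minimizer, its state is $(\bar y,\bar\xi)$, and $(\mathcal L_Y)$ has no solution.*

Part i) is the classical implication, and part ii) is the new one.

The last two hypotheses in $(\mathcal R_Z)$ leave a space of vectors $p$ of dimension at least $|Z|$. Hence $(\mathcal R_Z)$ fails when $|Z|>\operatorname{rank}B$. It always holds when $B$ is onto. Taking $\bar y=\bar\xi=0$ for the last assertion, we obtain the following.

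**Corollary 2.3.** *Every state with more than $\operatorname{rank}B$ biactive nodes is, for some data, the optimal state of a problem without Lagrange multipliers. System (2.2) is solvable at every optimal control, for all data, if and only if $B$ is onto.*

**Remark 2.4.** The cones $\mathcal T_Z$ and $\mathcal K_Z$ are the tangent cone and the linearized cone of (2.1). So Theorem 2.2 says that Guignard's condition is equivalent to MPCC-LICQ for (2.1). This is false for general complementarity constraints. For example, the cone $\{w,\sigma\in\mathbb R^2_+:\ w_1+\sigma_1=w_2+\sigma_2\}$ is generated by its complementary points, although its four coordinates are dependent.

## 3. THE CASE OF $M$-MATRICES

### 3.1. Problem statement

We now assume in addition that $a_{ij}\le0$ for $i\ne j$, and that $a_{ij}=0$ if and only if $a_{ji}=0$. Let $G$ be the graph in which distinct nodes $i,j$ are adjacent when $a_{ij}\neq0$. The controls act on a nonempty set $\omega$ of nodes, and $B$ is extension by zero from $\mathbb R^\omega$ to $\mathbb R^n$.

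A node $i\in Z$ is **exposed** if there is a path in $G$ from $\omega$ to $i$ all of whose nodes other than $i$ lie in $I$. This includes the nodes of $Z\cap\omega$. Let $Z_e$ be the set of exposed nodes.

**Proposition 3.1.** *A set $Y\subset Z$ is admissible if and only if it contains $Z_e$.*

Condition $(\mathcal R_Y)$ becomes weaker as $Y$ shrinks, so $Z_e$ is the best admissible choice. We call $(\mathcal L_{Z_e})$ the **reduced Lagrange system**. Theorem 2.2 tells exactly at which states it holds for all data.

Suppose for instance that $f\ge0$ outside $\omega$. At an uncontrolled node $i\in Z$ we have $\sum_{j\ne i}a_{ij}\bar y_j=f_i\ge0$, so $i$ has no neighbour in $I$. Thus $Z_e=Z\cap\omega$. A vector $p$ satisfying the hypotheses of $(\mathcal R_{Z_e})$ then has $(A^*p,p)=0$, so the rank condition holds. For our matrices this recovers [3, Th. 2.5]. Below we impose no sign on $f$.

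### 3.2. Main results

#### 3.2.1. Control sets for which multipliers always exist

A **fork** consists of a connected set $P$ containing exactly one controlled node, and two distinct uncontrolled nodes $a,b\notin P$, each adjacent to $P$. The counter-example of [3] is a fork in which $P$ is a single node.

For $c\in\omega$, let $G_c$ be the connected component of $c$ in the graph obtained by deleting all the other controlled nodes.

**Theorem 3.2.** *Under the assumptions of Section 3.1, the following are equivalent:*

i) *for all data, the reduced Lagrange system is solvable at every local minimizer;*

ii) *there is no fork;*

iii) *every $G_c$ is a path, possibly reduced to one node, having $c$ as an end.*

*If there is a fork, then for $C=\mathrm{Id}$ and some $f,z_d$, the unique optimal control has exactly two biactive nodes, both exposed, and (2.2) has no solution.*

The answer depends only on the graph and on $\omega$, and not on the entries of $A$.

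On the grid $\{1,\dots,M\}^k$, the $(2k+1)$-point Laplacian has diagonal entries $2k$ and entries $-1$ between neighbours. For $k=1$, the reduced system holds for all data exactly when no controlled node lies between two uncontrolled ones. For $k\geq2$, it fails for some data as soon as the four vertices of one mesh square are uncontrolled, since some $G_c$ then contains a cycle.

#### 3.2.2. Adding multipliers

Fix $A,B,f$ and take $C=\mathrm{Id}$. A **linear multiplier rule of size $R$** for the control $u=0$ is a system in $(z_d,\lambda)$ made of finitely many affine equations and $R$ non-strict affine inequalities. We require that

- it has a solution $\lambda$ whenever $0$ is a global minimizer;
- it has no solution $\lambda$ whenever $0$ is not a local minimizer.

The vector $\lambda$ may have any finite dimension, and the coefficients may depend on $A,B,f$ in any way. If $Y$ is admissible and $(\mathcal R_Y)$ holds, then $(\mathcal L_Y)$ is such a rule, of size $2|Y|$.

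**Theorem 3.3.** *Let $k\in\{2,3\}$ and $M\ge7$, and let $A$ be the $(2k+1)$-point Laplacian on $\{1,\dots,M\}^k$. There are a control set $\omega$ and a load $f$, negative outside $\omega$, for which every linear multiplier rule has size at least*

$$(3/2)^{\sqrt{2M}-5}.$$

*For $k=3$ one can take for $\omega$ the half cube $\{x_3\le M/2\}$.*

**Theorem 3.4.** *Let $k\in\{2,3\}$, let $A$ be as above, and let $C=\mathrm{Id}$. Given $M$, $\omega$ and integer vectors $f,z_d$, deciding whether $0$ is a local minimizer is coNP-complete. This remains true when $f<0$ outside $\omega$, the entries are bounded by a polynomial in $M$, and, for $k=3$, $\omega$ is the half cube.*

Unless NP $=$ coNP, there is therefore no system of optimality conditions, linear or not, that characterizes these local minimizers by certificates checkable in polynomial time.

## 4. PROOFS

### 4.1. General case

#### 4.1.1. Proof of Proposition 2.1

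The relation $(w,v,\sigma)\in\mathcal T_Y$ says that $w$ solves the variational inequality with matrix $A$ and right-hand side $Bv$ on the cone $\{w=0\text{ on }S,\ w\ge0\text{ on }Y\}$. By coercivity, $\mathcal T_Y$ is the graph of a Lipschitz, positively homogeneous map $v\mapsto(w,\sigma)$.

Take $Y=Z$. There is $\rho>0$, depending only on $A,B,\bar y,\bar\xi$, such that for $|v|\le\rho$ the pair $(\bar y+w,\bar\xi+\sigma)$ solves (2.1) for the control $u+v$. Hence

$$J(u+v)-J(u)=\Lambda(w,v,\sigma)+\tfrac12|Cw|^2+\tfrac N2|v|^2\qquad(|v|\le\rho).$$

The first assertion follows by homogeneity.

By Farkas' lemma, $\Lambda\ge0$ on $\mathcal K_Y$ if and only if there are $p\in\mathbb R^n$ and $\alpha_i,\beta_i\ge0$ such that

$$(h,w)+N(u,v)=\sum_{i\in Y}(\alpha_iw_i+\beta_i\sigma_i)+(p,Aw-Bv-\sigma)$$

for all $v$, all $w$ vanishing on $S$, and all $\sigma$ vanishing outside $S\cup Y$. Identifying coefficients gives $(\mathcal L_Y)$, with $\mu=\alpha$ and $p=\beta$ on $Y$. $\square$

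#### 4.1.2. Two lemmas

The first lemma turns a first order condition into global optimality.

**Lemma 4.1.** *Suppose that $(h_0,w)+(g,v)\ge0$ on $\mathcal T_Z$. Put*

$$C=\mathrm{Id},\qquad u=\varepsilon g/N,\qquad f=A\bar y-\bar\xi-Bu,\qquad z_d=\bar y-\varepsilon h_0 .$$

*For small $\varepsilon>0$, the control $u$ is the unique global minimizer, its state is $(\bar y,\bar\xi)$, and $\Lambda=\varepsilon[(h_0,w)+(g,v)]$.*

*Proof.* The last two assertions are immediate. The function $\delta(v)=y(u+v)-\bar y$ is Lipschitz, vanishes at $0$, and does not depend on $\varepsilon$. We have

$$J(u+v)-J(u)=\varepsilon\big[(h_0,\delta(v))+(g,v)\big]+\tfrac12|\delta(v)|^2+\tfrac N2|v|^2 .$$

The bracket is nonnegative for $|v|\le\rho$. For $|v|\ge\rho$ it is at least $-c|v|\ge-c|v|^2/\rho$, with a constant $c>0$. Take $\varepsilon<N\rho/(2c)$. $\square$

The second lemma is the main step. The minimal set and the relation used in its proof are modelled on Batyrev's primitive collections and primitive relations [1].

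**Lemma 4.2.** *Let $(\ell_t)_{t\in T}$ be a finite family of linear forms on a finite dimensional real space, with some of the indices grouped into disjoint pairs $\{t,t'\}$. Let*

$$\mathcal K=\{x:\ \ell_t(x)\ge0\text{ for all }t\in T\},$$

*and call $x\in\mathcal K$ complementary if $\ell_t(x)\ell_{t'}(x)=0$ for every pair. Assume that every point of $\mathcal K$ is a finite sum of complementary points.*

*If the family is linearly dependent, there is $\phi\neq0$ such that*

$$\sum_{t\in T}\phi_t\ell_t=0,\qquad \phi_t\phi_{t'}\ge0\ \text{ for every pair}.$$

*Proof.* We use induction on $|T|$, the empty family being independent. For $x\in\mathcal K$ put $T(x)=\{t:\ell_t(x)=0\}$.

*Step 1: reduction.* Suppose that some $x_0\in\mathcal K$ has $T(x_0)\ne T$, and that the forms indexed by $T(x_0)$ are dependent. Consider this subfamily, with the pairs contained in $T(x_0)$.

If $\ell_t(x)\ge0$ for all $t\in T(x_0)$, then $x+\theta x_0\in\mathcal K$ for large $\theta$. So $x$ is the sum of complementary points of $\mathcal K$ and of $-\theta x_0$, at which the whole subfamily vanishes. The subfamily therefore satisfies the hypothesis of the lemma. Induction gives a relation, and its extension by zero has the required signs.

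We may thus assume that

$$x\in\mathcal K,\ \ T(x)\ne T\quad\Longrightarrow\quad(\ell_t)_{t\in T(x)}\text{ is independent}. \tag{4.1}$$

*Step 2: a minimal blocking set.* Call $D\subset T$ *blocking* if every $x\in\mathcal K$ with $D\subset T(x)$ has $T(x)=T$. The set $T$ is blocking. Choose a minimal blocking set $D$, possibly empty.

For $t\in D$, minimality gives $x\in\mathcal K$ with $D\setminus\{t\}\subset T(x)\ne T$. By (4.1), there is a vector $x'$ at which the forms of $D\setminus\{t\}$ vanish and the other forms of $T(x)$ equal $1$. Adding a small positive multiple of $x'$ to $x$ and rescaling, we obtain $x^t\in\mathcal K$ with

$$T(x^t)=D\setminus\{t\},\qquad \ell_t(x^t)=1 .$$

If $D=T$, the vectors $x^t$ are dual to the forms, which are then independent. Hence $D\neq T$.

*Step 3: $D$ splits no pair.* Suppose that $t\in D$ and that its partner $t'$ is not in $D$. Then $\ell_{t'}(x^t)>0$. Write $x^t$ as a sum of complementary points. The forms of $D\setminus\{t\}$ vanish at each of them. At one of them $\ell_{t'}$ is positive, so $\ell_t$ vanishes there too. This contradicts the fact that $D$ is blocking.

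*Step 4: the relation.* Suppose that some $x$ satisfies $\ell_t(x)>0$ for $t\in D$ and $\ell_t(x)<0$ for $t\notin D$. At the point

$$\tilde x=\sum_{t\in D}\ell_t(x)\,x^t-x,$$

the forms of $D$ vanish and all the others are positive. This is impossible, since $D$ is blocking and $D\ne T$.

By Gordan's theorem of the alternative, there is therefore a relation $\phi\ne0$ with $\phi_t\ge0$ on $D$ and $\phi_t\le0$ outside $D$. Step 3 gives $\phi_t\phi_{t'}\ge0$ for every pair. $\square$

#### 4.1.3. Proof of Theorem 2.2

Consider on $E_Y$ the $2|Y|$ forms $w_i,\sigma_i$ $(i\in Y)$, with $w_i$ paired to $\sigma_i$.

The form $\sum_{i\in Y}(\alpha_iw_i+\beta_i\sigma_i)$ vanishes on $E_Y$ if and only if, for some $p$, it equals $(p,Aw-Bv-\sigma)$ whenever $w=0$ on $S$ and $\sigma=0$ outside $S\cup Y$. This means that $p$ satisfies the hypotheses of $(\mathcal R_Y)$ and that

$$\alpha_i=(A^*p)_i,\qquad \beta_i=-p_i\qquad(i\in Y).$$

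Since $p_i(A^*p)_i=0$ for $i\notin Y$, we get

$$\sum_{i\in Y}\alpha_i\beta_i=-(A^*p,p)<0\qquad\text{whenever }p\ne0. \tag{4.2}$$

So the forms are independent if and only if $(\mathcal R_Y)$ holds. Moreover, no nontrivial relation has $\alpha_i\beta_i\ge0$ for all $i$.

i) If the forms are independent, choose vectors of $E_Y$ dual to them. Every point of $\mathcal K_Y$ is a nonnegative combination of these vectors plus a point at which all the forms vanish. Each term belongs to $\mathcal T_Y=\mathcal T_Z$. At a local minimizer we thus have $\Lambda\ge0$ on $\mathcal K_Y$, and Proposition 2.1 gives a solution of $(\mathcal L_Y)$. Applying $(\mathcal R_Y)$ to the difference of two solutions gives uniqueness.

ii) If the forms are dependent, Lemma 4.2 and (4.2) give a point $x^*\in\mathcal K_Y$ that is not a finite sum of points of $\mathcal T_Y$. The set of such sums is a closed convex cone, because $\mathcal T_Y$ is a finite union of polyhedral cones. Hence some linear form on $E_Y$ is nonnegative on $\mathcal T_Y=\mathcal T_Z$ and negative at $x^*$.

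Since $\sigma=Aw-Bv$ on $E_Y$, this form can be written $(h_0,w)+(g,v)$. Lemma 4.1 provides data whose unique global minimizer has state $(\bar y,\bar\xi)$ and satisfies $\Lambda(x^*)<0$. By Proposition 2.1, $(\mathcal L_Y)$ has no solution. $\square$

### 4.2. The case of $M$-matrices

#### 4.2.1. Proof of Proposition 3.1

Every principal submatrix $A_{FF}$ is a nonsingular $M$-matrix. Its inverse is nonnegative, and its $(i,j)$ entry is positive when $i$ and $j$ are joined by a path in $F$ [4, Chap. 6].

Assume $Y\supset Z_e$. Let $U$ be the union of the components of $I$ that meet $\omega$, and let $H$ be the complement of $S\cup Y\cup U$. Then $H$ contains $Z\setminus Y$, contains no controlled node, and has no neighbour in $U$. For $(w,v,\sigma)\in\mathcal T_Y$ we deduce

$$A_{HH}w_H=-A_{HY}w_Y\ge0,$$

so $w_H\ge0$. Since $\sigma=0$ on $Z\setminus Y$, the triple belongs to $\mathcal T_Z$. Both cones are graphs over $v$, so they are equal.

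Assume now that $i\in Z_e\setminus Y$, and let $F$ be the complement of $S\cup Y$. Take $v=-1$ on $\omega$. Put $w_F=A_{FF}^{-1}(Bv)_F\le0$, $w=0$ outside $F$, and $\sigma=Aw-Bv$. Then $\sigma=0$ on $F$ and $\sigma\ge0$ on $Y$, so the triple lies in $\mathcal T_Y$. The node $i$ is joined to $\omega$ within $F$. Hence $w_i<0$, and the triple is not in $\mathcal T_Z$. $\square$

#### 4.2.2. Proof of Theorem 3.2

*i) implies ii).* Let $(P,a,b)$ be a fork, and let $c$ be its controlled node. Take $\bar y=1_P$, and let $\bar\xi$ be the indicator of the complement of $P\cup\{a,b\}$. Then $Z=Z_e=\{a,b\}$.

The conditions $p=0$ on $S$ and $A^*p=0$ on $P$ leave a space of dimension at least two. On this space, $B^*p=0$ is the single equation $p_c=0$. So $(\mathcal R_Z)$ fails. Theorem 2.2 ii) contradicts i) and also gives the last assertion of the theorem.

*ii) implies iii).* Start from $i_0=c$. Until $G_c$ is exhausted, the connected set $\{i_0,\dots,i_j\}$ has a further neighbour $i_{j+1}$ in $G_c$. This neighbour is unique because there is no fork. It is not adjacent to any $i_l$ with $l<j$, since $\{i_0,\dots,i_l\}$ would then form a fork with $i_{l+1}$ and $i_{j+1}$. So $G_c$ is the path $i_0,i_1,\dots$

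*iii) implies i).* We check $(\mathcal R_{Z_e})$ at an arbitrary state, by the propagation argument known as zero forcing (see [14]). Let $p$ satisfy its hypotheses. Then $p=0$ on $\omega$.

Let $i\in Z_e\setminus\omega$. Take a simple path as in the definition of exposed nodes, and let $c$ be its last controlled node. From $c$ onward, it is an initial segment $c=i_0,\dots,i_l=i$ of the path $G_c$, with $i_0,\dots,i_{l-1}\in I$. Apart from its neighbours along $G_c$, each $i_j$ has only controlled neighbours. The equations $(A^*p)_{i_j}=0$, for $j<l$, therefore give successively $p_{i_1}=\dots=p_{i_l}=0$.

Thus $p=0$ on $S\cup Z_e$, while $A^*p=0$ elsewhere. It follows that $(A^*p,p)=0$ and $p=0$. Theorem 2.2 i) and Proposition 3.1 complete the proof. $\square$

#### 4.2.3. A construction on the grid

Let $q\ge3$ be odd, put $Q=q(q-1)/2+1$, and assume $M\ge Q+q$. Choose an Euler circuit $j_1,\dots,j_Q$ of the complete graph on $\{1,\dots,q\}$. Each edge is then $\{j_r,j_{r+1}\}$ for exactly one $r<Q$.

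In the square $\{1,\dots,M\}^2$ consider the nodes

$$\begin{aligned}e(r,s)&=(r+s,\ r-s+q),&&1\le r\le Q,\quad 0\le s\le q,\\ o(r,s)&=(r+s+1,\ r-s+q),&&1\le r<Q,\quad 0\le s<q .\end{aligned}$$

The four neighbours of $o(r,s)$ in the square are $e(r,s)$, $e(r+1,s)$, $e(r,s+1)$ and $e(r+1,s+1)$. By parity, no two nodes $e$ are adjacent, and no two nodes $o$ are adjacent. Let $Z$ be the set of all nodes $o(r,s)$, and put

$$X=\{e(r,s):\ s\ne0,\ s\ne j_r\}.$$

- If $k=2$, take $\omega=X$ and $\bar y=1_X$.
- If $k=3$, let $\omega$ be the half cube and place the square in the layer $x_3=\lfloor M/2\rfloor+1$. Let $X'\subset\omega$ consist of the nodes directly below $X$, and take $\bar y=1_X+7\cdot1_{X'}$.

In both cases let $S$ be the complement of $\{\bar y>0\}\cup Z$, and put $\bar\xi=1_S$ and $f=A\bar y-\bar\xi$. The control $0$ has state $(\bar y,\bar\xi)$.

The load is negative outside $\omega$. This is clear on $S$. On $Z$ it holds because $j_r\ne j_{r+1}$, so at least one of $e(r,s+1)$ and $e(r+1,s+1)$ belongs to $X$. If $k=3$, we also have $f=6-7=-1$ on $X$.

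We now describe the vectors $w$ that occur in $\mathcal T_Z$. They vanish on $S$ and take arbitrary values on $X$. For $k=2$ this is because $X$ is controlled. For $k=3$, the equation at a node of $X$ only determines $w$ at the controlled node below it. Put

$$W_{rs}=(-1)^{r+s}w_{e(r,s)},\qquad \Delta_{rs}=W_{rs}-W_{r+1,s}-W_{r,s+1}+W_{r+1,s+1}.$$

The array $W$ is arbitrary, subject to $W_{r0}=W_{rj_r}=0$. The complementarity condition at $o(r,s)$ reads

$$2k\,w_{o(r,s)}=\big((-1)^{r+s}\Delta_{rs}\big)^+ .$$

Consequently, on $\mathcal T_Z$,

$$|\Delta_{rs}|=4k\,w_{o(r,s)}-(-1)^{r+s}\Delta_{rs}, \tag{4.3}$$

and the right-hand side is a linear function of $w$.

Given real weights $\gamma_{ij}=\gamma_{ji}$, put

$$\Gamma(x)=\sum_{1\le i<j\le q}\gamma_{ij}|x_i-x_j|,\qquad \kappa=2\sum_{i<j}|\gamma_{ij}| .$$

Using (4.3), we define a vector $h^\gamma$ such that, on $\mathcal T_Z$,

$$(h^\gamma,w)=\sum_{r=1}^{Q-1}\gamma_{j_rj_{r+1}}|\Delta_{r0}|+\kappa\,\tau,\qquad \tau=\sum_{r=1}^{Q-1}\sum_{s=1}^{q-1}|\Delta_{rs}| .$$

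For $x\in\mathbb R^q$, let $w^x$ be the vector corresponding to $W_{rs}=x_s-x_{j_r}$ $(s\ge1)$.

**Lemma 4.3.** *We have $(h^\gamma,w^x)=\Gamma(x)$. Moreover, $(h^\gamma,w)\ge0$ on $\mathcal T_Z$ if and only if $\Gamma\ge0$ on $\{0,1\}^q$.*

*Proof.* For $w^x$ we have $\tau=0$ and $\Delta_{r0}=x_{j_r}-x_{j_{r+1}}$. This proves the identity and the direct implication.

Conversely, assume $\Gamma\ge0$ on $\{0,1\}^q$. Since $\Gamma(x)=\int_{\mathbb R}\Gamma(1_{\{x>\theta\}})\,d\theta$, we have $\Gamma\ge0$ on $\mathbb R^q$.

Take any array $W$ as above and put $x_s=W_{1s}$. The sum of $\Delta_{r's}$ over $1\le r'<r$ and $1\le s<j_r$ telescopes to $x_1-x_{j_r}-W_{r1}$. Hence

$$|W_{r1}-(x_1-x_{j_r})|\le\tau .$$

As $\Delta_{r0}=W_{r+1,1}-W_{r1}$, the numbers $|\Delta_{r0}|$ and $|x_{j_r}-x_{j_{r+1}}|$ differ by at most $2\tau$. By the choice of $\kappa$, we get $(h^\gamma,w)\ge\Gamma(x)\ge0$. $\square$

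#### 4.2.4. Proof of Theorem 3.3

We follow the factorization argument of [21], with the matrix used in [6]. We need the following result of Kaibel and Weltge [10]:

> If $\mathcal F$ and $\mathcal G$ are families of subsets of a $d$-element set, and $|a\cap b|\ne1$ for all $(a,b)\in\mathcal F\times\mathcal G$, then at most $2^d$ pairs of $\mathcal F\times\mathcal G$ are disjoint.

Let $q$ be the largest odd integer with $q(q+1)/2+1\le M$, and use the construction above. Then $q\ge3$, and $d=q-2$ satisfies $d>\sqrt{2M}-5$.

For $a,b\subset\{1,\dots,d\}$, define vectors of $\mathbb R^q$ and weights by

$$\beta^a=(1_a,\,-1,\,1-|a|),\qquad x^b=(1_b,\,1,\,0),\qquad \gamma^a_{ij}=-\beta^a_i\beta^a_j .$$

The entries of $\beta^a$ sum to zero. So, for $x\in\{0,1\}^q$, the function $\Gamma$ associated with $\gamma^a$ is

$$-\sum_{i<j}\beta_i^a\beta_j^a(x_i-x_j)^2=(\beta^a,x)^2\ge0 .$$

By Lemmas 4.3 and 4.1 (with $g=0$), there is $\varepsilon_a>0$ such that $0$ is the global minimizer for the target $z^a=\bar y-\varepsilon_ah^{\gamma^a}$. Furthermore,

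$$(\bar y-z^a,\,w^{x^b})=\varepsilon_a(|a\cap b|-1)^2 . \tag{4.4}$$

Consider a linear multiplier rule of size $R$. Let $\Pi$ be the polyhedron of its solutions $(z_d,\lambda)$, and let $s_1,\dots,s_R\ge0$ be the slacks of its inequalities.

By Proposition 2.1, the affine function $(\bar y-z_d,w^{x^b})$ is nonnegative on $\Pi$. It vanishes somewhere on $\Pi$, because $0$ is the global minimizer for $z_d=\bar y$. Linear programming duality gives numbers $\pi^b_l\ge0$ such that this function equals $\sum_l\pi_l^bs_l$ on $\Pi$.

Choose a point of $\Pi$ above each $z^a$, and denote its slacks by $s_l^a$. Then (4.4) becomes

$$\varepsilon_a(|a\cap b|-1)^2=\sum_{l=1}^R s_l^a\,\pi_l^b .$$

None of the $R$ products $\{a:s_l^a>0\}\times\{b:\pi_l^b>0\}$ contains a pair with $|a\cap b|=1$. Together they cover all $3^d$ disjoint pairs. Hence $R\,2^d\ge3^d$. $\square$

#### 4.2.5. Proof of Theorem 3.4

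If $0$ is not a local minimizer, Proposition 2.1 gives a point of $\mathcal T_Z$ at which $\Lambda=-1$. A certificate consists of the sets $I,S,Z$ and, for each $i\in Z$, a choice of which of $w_i,\sigma_i$ vanishes. It is checked by linear programming, so the problem belongs to coNP.

Given a graph and an integer $K\ge0$, deciding whether some cut has more than $K$ edges is NP-complete [8]. Let the graph have vertices $1,\dots,d$ and edge set $\mathcal E$. We may assume that $d$ is odd and $K\le d^2$. Take $q=d+2$, $M=Q+q$, and

$$\Gamma(x)=K|x_{q-1}-x_q|+d\sum_{i=1}^d\big(|x_i-x_{q-1}|+|x_i-x_q|-|x_{q-1}-x_q|\big)-\sum_{ij\in\mathcal E}|x_i-x_j| .$$

Let $x\in\{0,1\}^q$.

- If $x_{q-1}\ne x_q$, the middle sum vanishes, and $\Gamma(x)$ is $K$ minus the size of the cut defined by $x$.
- If $x_{q-1}=x_q$, let $\nu$ be the number of $i\le d$ with $x_i\ne x_q$. The cut has at most $d\nu$ edges, so $\Gamma(x)\ge2d\nu-d\nu\ge0$.

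Thus $\Gamma\ge0$ on $\{0,1\}^q$ if and only if no cut has more than $K$ edges. By Lemma 4.3 and Proposition 2.1, this holds if and only if $0$ is a local minimizer for $z_d=\bar y-h^\gamma$. The vectors $f$ and $z_d$ are computable in polynomial time, and their entries are polynomially bounded integers. $\square$

## 5. CONCLUSION

For the finite dimensional obstacle problem with a coercive matrix and unconstrained controls, linear independence is exactly the condition under which a state admits Lagrange multipliers for all data. For the $M$-matrices of Section 3, the configuration found in [3] is the only one that prevents the reduced system from holding for all loads and targets. On two and three dimensional grids, once the sign assumption on the load is dropped, no linear rule of polynomial size can replace it in general.

Theorems 3.3 and 3.4 use a scattered control set in dimension two. We do not know whether they remain true there for a fixed subdomain, as they do in dimension three. None of the results is asserted for the continuous obstacle problem.
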